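\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\begin{document}
\title{Quantifying the Mislabelling of Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $i$-th sample principal component is read as an estimate of the $i$-th
population eigenvector. We ask how closely it can follow the $k$-th one instead,
when nothing is assumed about the spectrum. For Gaussian data we show that the
expected squared cosine between the two is at most $1/(|i-k|+1)$, for every
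covariance, dimension and sample size. This bound is sharp, as is its extension
to blocks of components. The probability that a component lies within a small
angle $q$ of any wrongly numbered eigenvector is at most $3q$. When the dimension
is at most proportional to the sample size, we also show that this probability
decays exponentially in the size of the numbering error.
\end{abstract}

\section{Introduction}

Users of principal component analysis (PCA) refer to components by number. The
second component of a set of asset returns is interpreted as the second risk
factor, and the third component of one gene expression study is compared with the
third component of another. Such an interpretation can fail in two ways. The
computed vector may be a blend of many population eigenvectors. Or it may be an
accurate copy of a population eigenvector that has a different number. The second
failure is harder to notice, because the vector then shows real structure. This
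paper bounds how often it happens and how wrong the number can be.

Let the rows of the $n\times p$ matrix $X$ be i.i.d.\ $\mathrm N(0,\Sigma)$ and let
$\widehat\Sigma=\frac1nX^{\T}X$. We choose coordinates in which
$\Sigma=\Diag(\lambda_1,\dots,\lambda_p)$ with
$\lambda_1\ge\dots\ge\lambda_p>0$, so that the population eigenvectors
$\vec\mu_k$ are the canonical unit vectors. Let
$\widehat\lambda=(\widehat\lambda_1\ge\dots\ge\widehat\lambda_p)$ be the spectrum of
$\widehat\Sigma$ and $\vec\eta_1,\dots,\vec\eta_p$ its unit eigenvectors. Their
signs, and the basis of the kernel when $n<p$, are chosen uniformly at random. We
write $\theta_{ik}\in[0,\pi/2]$ for the angle between the lines spanned by
$\vec\eta_i$ and $\vec\mu_k$.

Our question comes from work of Hauser, Kangro, Lember and Matzinger \cite{hklm},
who reduced the sample size that \cite{kl} and \cite{yws} require for
$\sin\theta_{ii}\le q$. Their argument compares $\vec\eta_i$ with $\vec\mu_{i^*}$,
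where $\lambda_{i^*}$ is the population eigenvalue nearest to $\widehat\lambda_i$.
The random index $i^*$ is then identified with $i$, as it may be for large $n$.
Could $\vec\eta_i$ really be close to $\vec\mu_{i^*}$, or to any other
$\vec\mu_k$, when that index is not $i$?

The results we know of answer this only under conditions on the spectrum. Jirak
and Wahl \cite{jw,wahl} show that the order of the eigenvalues is preserved when
the perturbation is small relative to the gaps. Loukas \cite{loukas} bounds
$\cos\theta_{ik}$ in terms of $|\lambda_i-\lambda_k|$. The overlaps are known
asymptotically for spiked or regular spectra \cite{paul,bkyy,lp,linpan}, and
Nadler \cite{nadler} describes how the leading component loses track of a weak
spike. We show that the distance between the two indices is by itself enough to
bound the overlap.

An \emph{interval} is a nonempty set of consecutive indices, and $I\vee K$ is the
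smallest interval containing $I$ and $K$. Our main result is as follows.

\begin{theorem}\label{main}
For all $n$, $p$, $\Sigma$ and all intervals $I,K\subseteq\{1,\dots,p\}$,
\begin{equation}\label{block}
\E\Bigl[\,\sum_{i\in I}\sum_{k\in K}\cos^2\theta_{ik}\Bigm|\widehat\lambda\,\Bigr]
\le\frac{|I|\,|K|}{|I\vee K|}.
\end{equation}
In particular,
\[
\E\cos^2\theta_{ik}\le\frac1{|i-k|+1}.
\]
For every $n\ge p$, the right-hand side of \eqref{block} is the supremum over
$\Sigma$ of the unconditional expectation.
\end{theorem}

The supremum is approached when the eigenvalues indexed by $I\vee K$ are equal and
far from the others. No arrangement of the spectrum confuses two components more,
on average, than a tie between them and everything in between. The second theorem
treats small angles.

\begin{theorem}\label{wrong}
For all $n$, $p$, $\Sigma$, all $k\ne i$ and all integers $r\ge0$,
\begin{equation}\label{ratio}
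\E\bigl[\cos^{2r+2}\theta_{ik}\bigm|\widehat\lambda\,\bigr]
\le\frac{2r+1}{2r+2}\;\E\bigl[\cos^{2r}\theta_{ik}\bigm|\widehat\lambda\,\bigr].
\end{equation}
Consequently, for $0<q\le1/3$,
\begin{equation}\label{threeq}
\Prob\bigl[\sin\theta_{ik}\le q\text{ for some }k\ne i\bigr]
\le3q\,\E\sin^2\theta_{ii}\le3q .
\end{equation}
\end{theorem}

If $p=2$ and $\lambda_1=\lambda_2$, then \eqref{ratio} is an equality and the
probability in \eqref{threeq} is $\frac2\pi\arcsin q$, so the order $q$ is optimal.
For any random index $i^*$, including that of \cite{hklm}, the theorem gives
\[
\Prob[\sin\theta_{ii}\le q]\ \ge\ \Prob[\sin\theta_{ii^*}\le q]-3q .
\]
Thus a proof that $\vec\eta_i$ is close to some population eigenvector is already
a proof that it is close to the right one. The third theorem shows that large
numbering errors are exponentially rare.

\begin{theorem}\label{tail}
For every $\gamma\ge1$ there are $c,C>0$, depending only on $\gamma$, such that the
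following holds whenever $p\le\gamma(n-i)$. For all $\Sigma$, $k$ and $t\ge0$,
\begin{equation}\label{subg}
\Prob\bigl[\,|i-k|\cos^2\theta_{ik}\ge t\,\bigr]\le3e^{-ct},
\end{equation}
and for all $d\ge1$ and $0<q\le1/\sqrt2$,
\begin{equation}\label{far}
\Prob\bigl[\sin\theta_{ik}\le q\text{ for some $k$ with }|k-i|\ge d\bigr]
\le Cq\,e^{-cd}.
\end{equation}
\end{theorem}

If $n\ge2p$, the hypothesis holds for every $i$ with $\gamma=1$. In the extremal
example for Theorem \ref{main}, the law of $\cos^2\theta_{ik}$ tends to
$\mathrm{Beta}(1/2,|i-k|/2)$, so \eqref{subg} is optimal up to its constants. We
expect this Beta law to dominate $\cos^2\theta_{ik}$ stochastically for all $n$, $p$
and $\Sigma$, but we do not prove it.

\begin{example}
Matching by nearest eigenvalue enjoys no such guarantee. Let $p/n\to1/2$ and
$\lambda=(100.5,100,1,\dots,1)$. The limits in \cite{paul} give
\[
\widehat\lambda_2\to100\Bigl(1+\frac{1/2}{99}\Bigr)>100.5,\qquad
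\cos^2\theta_{22}\to\frac{1-(1/2)/99^2}{1+(1/2)/99}>0.99 .
\]
Hence $2^*=1$ with probability tending to one, although $\vec\eta_2$ is an accurate
estimate of $\vec\mu_2$.

Some distributional assumption is also needed. If each row of $X$ equals
$\pm\sqrt{p\lambda_j}\,\vec\mu_j$ for a uniformly random $j$, then $\widehat\Sigma$
is diagonal. When the $\lambda_j$ are distinct but close enough together,
$\vec\eta_1$ is exactly the coordinate direction that was drawn most often,
whatever its number.
\end{example}

\section{Outline of the Proof}\label{outline}

For nonincreasing $a,b\in\mathbb R^p$, let $\E_{a,b}$ denote expectation under the
law on orthogonal matrices $H$ whose density with respect to Haar measure is
proportional to
\begin{equation}\label{gibbs}
\exp\Bigl(\sum_{k,i}a_kb_iH_{ki}^2\Bigr).
\end{equation}
This law is continuous in $(a,b)$ and is unchanged when a constant is added to $a$
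or to $b$. Take $a_k=\frac12(1-1/\lambda_k)$, and write $A=\Diag(a)$ throughout.
Relative to a standard Gaussian matrix, whose right singular vectors are Haar
distributed and independent of its singular values, $X$ has density proportional to
$\exp\tr(AX^{\T}X)$. This gives the classical fact \cite{james} that,
conditionally on $\widehat\lambda$, the matrix $H=[\vec\eta_1,\dots,\vec\eta_p]$ has
law \eqref{gibbs} with $b=n\widehat\lambda$. Since $\cos^2\theta_{ik}=H_{ki}^2$,
inequality \eqref{block} reduces to the following lemma.

\begin{lemma}\label{interval}
For all nonincreasing $a,b$ and all intervals $I,K$,
\[
\E_{a,b}\sum_{i\in I}\sum_{k\in K}H_{ki}^2\le\frac{|I|\,|K|}{|I\vee K|}.
\]
\end{lemma}

The law \eqref{gibbs} also describes the eigenvectors of $A$ plus a matrix Brownian
motion. Their mean squared entries follow the eigenvector moment flow of Bourgade
and Yau \cite{by}, which exchanges mass between indices $j$ and $l$ at the rate
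$c_{jl}=\frac12(b_j-b_l)^{-2}$, where $b$ is the current spectrum. That flow is
usually analysed with precise information on the eigenvalues \cite{by,benigni}.
Our observation is that, whatever the eigenvalues do, the flow is a mixture of
moves that average the mass over an interval of indices. Such moves form
H\"aggstr\"om's ``sharing a drink'' procedure. He proved that it carries at most a
fraction $1/(d+1)$ of a point mass a distance $d$ along a path \cite{hagg}. Gollin
et al.\ \cite{tea} extended this to all graphs through an invariant family of
linear inequalities, and we adapt their method to an interval of sources.

\begin{example}
Let $p=3$. Since $c_{13}\le\min(c_{12},c_{23})$, the flow averages over $\{1,2,3\}$
at rate $3c_{13}$, over $\{1,2\}$ at rate $2(c_{12}-c_{13})$, and over $\{2,3\}$ at
rate $2(c_{23}-c_{13})$. Each move preserves the inequalities $f_1\ge f_2\ge f_3$.
Starting from $f=(1,0,0)$ we therefore always have $f_3\le1/3$. A move on $\{1,3\}$
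alone would produce $f_3=1/2$, but it never occurs.
\end{example}

For higher moments, fix $k$, shift $a$ so that $a_k=0$, and let $m=p-1$. Let
$[\vec x,V]$ be a Haar orthogonal matrix with first column $\vec x$. For a symmetric
$m\times m$ matrix $B$ define
\[
w=x_k^2,\qquad S=V^{\T}AV,\qquad Z_r(B)=\E\bigl[w^re^{\tr(BS)}\bigr].
\]
Then $Z_r(B)$ depends only on the spectrum of $B$, and
\begin{equation}\label{Z}
\E_{a,b}H_{ki}^{2r}=\frac{Z_r(B)}{Z_0(B)}\qquad\text{for }B=\Diag(b_j-b_i:j\ne i).
\end{equation}
Write $n_+(\cdot)$ for the number of positive eigenvalues. For simple spectra we
have $n_+(B)=i-1$ in \eqref{Z}, while $n_+(S)=k-1$. A wrong label is thus a mismatch
between the signatures of $B$ and $S$.

\begin{lemma}\label{signature}
If $a$ is strictly decreasing and $n_+(B)\ne k-1$, then
$Z_{r+1}(B)\le\frac{2r+1}{2r+2}Z_r(B)$ for all integers $r\ge0$.
\end{lemma}

The mismatch forces a Brownian motion with drift $S$, started at $B$, to pass
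through a singular matrix, and a singular $B$ gives an exact rotational symmetry.
As in Eldan's stochastic localization \cite{eldan}, stopping the motion there
introduces a Gaussian weight. A coupling in the manner of Holley \cite{holley} shows
that this weight acts in our favour.

For Theorem \ref{tail} we use that weighting by $w^r$ amounts to giving $a_k$ the
multiplicity $2r+1$. Lemma \ref{interval} then bounds all moments after an average
over $B$. A \emph{random rotation} of a symmetric matrix means its conjugate by a
Haar orthogonal matrix.

\begin{lemma}\label{padding}
Let $R\ge1$ be an integer with $d=|i-k|\ge4R$. Let $\widetilde B$ be symmetric of
size $m+2R$ with $i-1\le n_+(\widetilde B)\le i-1+2R$. If $B$ is the leading
$m\times m$ block of a random rotation of $\widetilde B$, then
\[
\E Z_R(B)\le(4R/d)^R\,\E Z_0(B).
\]
\end{lemma}

A Wishart matrix is a block of a larger Wishart matrix, so the sample spectrum
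supplies an average of this kind, apart from a determinant that expresses
eigenvalue repulsion. The last part of the proof absorbs this determinant at a cost
exponential in $R$.

\section{Technical Details}

We prove the three lemmas and then the three theorems. By $W_t$ we denote a standard
Brownian motion on symmetric matrices of the appropriate size, with respect to the
inner product $\tr(MM')$.

\begin{proof}{\bf (Lemma \ref{interval})}
For an interval $J$, let $T_J$ replace the coordinates of $f\in\mathbb R^p$ in $J$ by
their mean, and put $f(J)=\sum_{j\in J}f_j$. Fix $K$ and consider the closed convex
set
\[
\mathcal D=\Bigl\{f:\ f(I)\le\frac{|I|\,|K|}{|I\vee K|}\text{ for every interval }I\Bigr\}.
\]
It contains the indicator $\one_K$. Indeed, if $e=|I\cap K|>0$, then
$|I\vee K|=|I|+|K|-e$, and the required inequality is $(|I|-e)(|K|-e)\ge0$.

We claim that $T_J\mathcal D\subseteq\mathcal D$. Write $I=(\alpha,\beta]$,
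$K=(\alpha_0,\beta_0]$ and $J=(\alpha_1,\beta_1]$. The bound on $f(I)$ is
\[
U(\alpha,\beta)=\frac{|K|\,(\beta-\alpha)}{\max(\beta,\beta_0)-\alpha'},
\qquad\alpha'=\min(\alpha,\alpha_0).
\]
As a function of real $\beta\ge\alpha$, this vanishes at $\alpha$ and is the minimum
of a linear function and the concave function
$|K|(1-\frac{\alpha-\alpha'}{\beta-\alpha'})$. So $U$ is concave in $\beta$, and by
reflection it is concave in $\alpha$. Let $f\in\mathcal D$. If neither $\alpha$ nor
$\beta$ lies strictly between $\alpha_1$ and $\beta_1$, then $(T_Jf)(I)=f(I)$. If only
$\beta$ does, write $\beta=(1-u)\alpha_1+u\beta_1$. Then
\[
(T_Jf)(I)=(1-u)f((\alpha,\alpha_1])+uf((\alpha,\beta_1])\le U(\alpha,\beta)
\]
by concavity. The case where only $\alpha$ does is symmetric. If both do, then
$I\subseteq J$ and
\[
(T_Jf)(I)=\frac{|I|}{|J|}f(J)\le\frac{|I|\,|K|}{|J\vee K|}\le\frac{|I|\,|K|}{|I\vee K|}.
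\]
This proves the claim.

Now let $a$ be strictly decreasing. Let $b(t)$ be the spectrum of $A+W_t$ in
decreasing order and $H(t)$ its matrix of eigenvectors. Let $f_j(t)$ be the
conditional expectation of $\sum_{k\in K}H_{kj}(t)^2$ given the path
$(b(s))_{0\le s\le1}$. By \cite[Theorem 2.3, and Theorem 3.1 with one particle]{by},
the eigenvalues almost surely never collide, and
\begin{equation}\label{flow}
f_j'(t)=\sum_{l\ne j}\frac{f_l(t)-f_j(t)}{2(b_j(t)-b_l(t))^2},\qquad f(0)=\one_K .
\end{equation}
For an interval $J$ with $|J|\ge2$, let $\rho_J(t)\ge0$ be the integral of
$3(v-u)^{-4}$ over all pairs $u<v$ with $\{j:u\le b_j(t)\le v\}=J$. For $j<l$,
\[
\sum_{J\ni j,l}\rho_J=\int_{-\infty}^{b_l}\int_{b_j}^{\infty}\frac{3\,dv\,du}{(v-u)^4}
=\frac1{2(b_j-b_l)^2}.
\]
Hence \eqref{flow} reads $f'=\sum_J|J|\rho_J(t)(T_Jf-f)$. Its solution is the mean of
the vector obtained from $\one_K$ by applying each $T_J$ at the points of an
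independent Poisson process with intensity $|J|\rho_J(t)$, which is bounded on
$[0,1]$. Therefore $f(1)\in\mathcal D$, and so $\E[f(1)\mid b(1)]\in\mathcal D$.

The matrix $M=A+W_1$ has density proportional to $\exp(\tr(AM)-\frac12\tr M^2)$.
Thus $b(1)$ has a positive density on strictly decreasing vectors, and given
$b(1)=b$ the matrix $H(1)$, with random column signs, has law \eqref{gibbs}. This
proves the lemma for almost every $b$. Continuity gives it for all $a$ and $b$.
\end{proof}

\begin{proof}{\bf (Lemma \ref{signature})}
The eigenvalues of $S$ satisfy $a_j>\nu_j>a_{j+1}$ almost surely, so $S$ is
nonsingular and $n_+(S)=k-1$. Moreover
\begin{equation}\label{det}
\prod_j\nu_j=\sum_jx_j^2\prod_{l\ne j}a_l=w\prod_{l\ne k}a_l .
\end{equation}

\emph{Reduction to a singular matrix.} Let $\tau$ be the first time at which $B+W_t$
is singular. For fixed $S$ we have $(B+W_t+tS)/t\to S$ and $n_+(B)\ne n_+(S)$, so the
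path $B+W_t+tS$ becomes singular almost surely. By the Cameron--Martin formula,
\[
e^{\tr(BS)}=\E_W\Bigl[\one_{\{\tau<\infty\}}
\exp\Bigl(\tr((B+W_\tau)S)-\frac\tau2\tr S^2\Bigr)\Bigr].
\]
The law of $(\tau,W_\tau)$ here does not depend on $S$. Put $c_r=\frac{2r+1}{2r+2}$.
By Tonelli's theorem it suffices to show, for a fixed singular $B_0$, a fixed
$\tau\ge0$ and $\chi=\exp(-\frac\tau2\sum_j\nu_j^2)$, that
\[
\E\bigl[w^{r+1}\chi e^{\tr(B_0S)}\bigr]\le c_r\E\bigl[w^r\chi e^{\tr(B_0S)}\bigr].
\]
Rotating the columns of $V$, we may assume that the last row and column of $B_0$
vanish. Then $\tr(B_0S)$ depends only on the leading $(m-1)\times(m-1)$ block $S'$ of
$S$. Let $\xi$ be the spectrum of $S'$, which is empty if $m=1$. Invariance under
rotations of the first $m-1$ columns of $V$ shows that $S'$ and $\nu$ are independent
given $\xi$. It is therefore enough to prove the two inequalities
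\begin{equation}\label{two}
\E[w^{r+1}\mid\xi]\le c_r\E[w^r\mid\xi],\qquad
\frac{\E[w^{r+1}\chi\mid\xi]}{\E[w^{r+1}\mid\xi]}\le
\frac{\E[w^r\chi\mid\xi]}{\E[w^r\mid\xi]}.
\end{equation}

\emph{The first inequality.} Rotating $\vec x$ and the last column of $V$ in their
common plane preserves Haar measure and $S'$. Hence $w=\rho\cos^2\phi$, where
$\rho\le1$ and $\phi$ is uniform and independent of $(\rho,S')$. The inequality
follows from $\E\cos^{2r+2}\phi=c_r\E\cos^{2r}\phi$.

\emph{The second inequality.} By the Dixon--Anderson formula
\cite[Definition 1.3 and the paragraph after Remark 1.4, with $\beta=1$]{gm}, the
density of $\nu$ given $\xi$ is proportional to
\[
\prod_{j<l}(\nu_j-\nu_l)\prod_{j,l}|\nu_j-a_l|^{-1/2}\prod_{j,l}|\nu_j-\xi_l|^{-1/2}
\]
on the product of the segments $N_j=[\max(a_{j+1},\xi_j),\min(a_j,\xi_{j-1})]$, where
$\xi_0=\infty$ and $\xi_m=-\infty$. For almost every $\xi$ these segments are disjoint,
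and none has $0$ in its interior. Let $\pi$ and $\widetilde\pi$ be this law reweighted
by $w^r$ and by $w^{r+1}$. By \eqref{det}, $d\widetilde\pi/d\pi$ is proportional to
$\prod_j|\nu_j|$. We construct a coupling of $\nu\sim\pi$ and
$\widetilde\nu\sim\widetilde\pi$ with $|\widetilde\nu_j|\ge|\nu_j|$ for all $j$. This
suffices, as $\chi$ is nonincreasing in each $|\nu_j|$.

Suppose that $|\widetilde\nu_l|\ge|\nu_l|$ for all $l\ne j$. The ratio of the
conditional densities of the $j$-th coordinate at $z\in N_j$ is proportional to
$|z|\prod_{l\ne j}|z-\widetilde\nu_l|/|z-\nu_l|$. For $z>0$ its logarithmic derivative
is
\[
\frac1z+\sum_{l\ne j}\int_{\nu_l}^{\widetilde\nu_l}\frac{du}{(z-u)^2}.
\]
The terms with $\nu_l>0$ are nonnegative. The others are integrals over disjoint
parts of $(-\infty,0]$, so their sum is at least
$-\int_{-\infty}^0(z-u)^{-2}du=-1/z$. The ratio is thus nondecreasing in $|z|$, and
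the same holds for $z<0$ by reflection.

Run the Gibbs samplers of $\pi$ and $\widetilde\pi$ from a common point, updating the
coordinates in turn and using the same random quantile for $|\nu_j|$ and
$|\widetilde\nu_j|$. By the monotonicity just proved, each update preserves all the
inequalities $|\widetilde\nu_j|\ge|\nu_j|$. Each of the two laws is a product measure
times $\prod_{j<l}(\nu_j-\nu_l)$, a factor bounded above and away from zero. Both
samplers therefore converge, by Doeblin's condition, and any subsequential limit of
their joint law is the required coupling.
\end{proof}

\begin{proof}{\bf (Lemma \ref{padding})}
Fix $0\le r<R$. Let $B_r$ be the leading block of size $m+2r$ of the rotated matrix,
and condition on the spectrum of $B_r$. Then $B$ is the leading block of a random
rotation of $B_r$. By interlacing, $i'=n_+(B_r)+1$ satisfies $|i'-i|\le2R$, so
$|i'-k|\ge d/2$.

Let $\widetilde a\in\mathbb R^{p+2r}$ be $a$ with the entry $a_k=0$ repeated at the
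positions $K=\{k,\dots,k+2r\}$. Let $[\widetilde x,\widetilde V]$ be Haar orthogonal of
size $p+2r$, and put $\widetilde w=\sum_{l\in K}\widetilde x_l^2$ and
$\widetilde S=\widetilde V^{\T}\Diag(\widetilde a)\widetilde V$. Replace the coordinates
of $\widetilde x$ in $K$ by the single coordinate $\pm\sqrt{\widetilde w}$, with a
random sign. The resulting unit vector $\vec x\in\mathbb R^p$ has density proportional
to $w^r$ with respect to the uniform law. The space $\widetilde x^\perp$ is the
orthogonal sum of a copy of $\vec x^{\perp}$ and $2r$ null directions of
$\Diag(\widetilde a)$. So, given $\widetilde x$, the matrix $\widetilde S$ is a random
rotation of $S\oplus0_{2r}$. Transferring this rotation to $B_r$ gives
\[
\frac{\E Z_{r+1}(B)}{\E Z_r(B)}
=\frac{\E[\widetilde w\,e^{\tr(B_r\widetilde S)}]}{\E[e^{\tr(B_r\widetilde S)}]}
=\E_{\widetilde a,\widetilde b}\sum_{l\in K}H_{li'}^2 ,
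\]
where $\widetilde b$ is the ordered spectrum of $B_r\oplus0$, so that
$\widetilde b_{i'}=0$. By Lemma \ref{interval}, the right-hand side is at most
$(2r+1)/(|i'-k|+1)\le4R/d$. Removing the conditioning gives
$\E Z_{r+1}(B)\le(4R/d)\E Z_r(B)$, and we iterate over $r$.
\end{proof}

We can now prove the theorems.

\begin{proof}{\bf (Theorem \ref{main})}
Inequality \eqref{block} follows from Lemma \ref{interval} as explained in Section
\ref{outline}. For sharpness, let $n\ge p$ and $J=I\vee K$. Let $\lambda_j$ equal
$\Lambda$ before $J$, $1$ on $J$ and $1/\Lambda$ after $J$. Write $X=X_0\Sigma^{1/2}$
with $X_0$ standard Gaussian, and let $\sigma_\pm>0$ be the extreme eigenvalues of
$X_0^{\T}X_0/n$. Then $\sigma_-\Sigma\preceq\widehat\Sigma\preceq\sigma_+\Sigma$. For
$i\in J$ this gives $\sigma_-\le\widehat\lambda_i\le\sigma_+$, and hence
$\vec\eta_i^{\,\T}\Sigma^{\pm1}\vec\eta_i\le\sigma_+/\sigma_-$. So
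$\sum_{k\in J}\cos^2\theta_{ik}\to1$ almost surely as $\Lambda\to\infty$. The terms of
this sum have equal means by symmetry, so each mean tends to $1/|J|$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{wrong})}
Lemma \ref{signature} and \eqref{Z} give
$\E_{a,b}H_{ki}^{2r+2}\le c_r\E_{a,b}H_{ki}^{2r}$ for strictly decreasing $a,b$, and by
continuity for all $a,b$. This is \eqref{ratio}. Iterating from $r=1$ and using
$\sum_{k\ne i}\cos^2\theta_{ik}=\sin^2\theta_{ii}$, we get for $r\ge1$
\[
\sum_{k\ne i}\E\cos^{2r}\theta_{ik}\le\frac2{4^r}\binom{2r}r\E\sin^2\theta_{ii}
\le\frac2{\sqrt{\pi r}}\E\sin^2\theta_{ii}.
\]
Take $r=\lfloor1/(2q^2)\rfloor$ and $u=rq^2\in[7/18,1/2]$. Then
$(1-q^2)^{-r}\le e^{9u/8}$. By Markov's inequality, the probability in \eqref{threeq}
is at most $q\E\sin^2\theta_{ii}$ times $2e^{9u/8}/\sqrt{\pi u}$. The last factor is
convex in $u$ and is below $2.81$ at both endpoints.
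\end{proof}

\begin{proof}{\bf (Theorem \ref{tail})}
Let $d=|i-k|\ge1$. We first show that, with $C_*$ depending only on $\gamma$,
\begin{equation}\label{moments}
\E\cos^{2R}\theta_{ik}\le(C_*R/d)^R\qquad(R=1,2,\dots).
\end{equation}
Below, $C_0,\dots,C_3$ are absolute constants. Put $L=C_0R$, with $C_0\ge8\pi$ fixed in
Step 2. We may assume $d>40\gamma L$, since otherwise \eqref{moments} is trivial. Then
$n-i\ge p/\gamma>40L$. We scale $\Sigma$ so that $\lambda_k=1$, that is, $a_k=0$.

\emph{Step 1: singling out one eigenvalue.} For a standard Gaussian $n\times p$ matrix
$X_0$, the nonzero eigenvalues of $X_0^{\T}X_0$ have density proportional to
\[
\prod_{j<l}|\ell_j-\ell_l|\prod_j\ell_j^{(|n-p|-1)/2}e^{-\ell_j/2},
\]
see \cite{james}. Let $Y$ be a standard Gaussian $(n-1)\times m$ matrix, and let
$G=YY^{\T}$ have eigenvalues $g_1,\dots,g_{n-1}$. If we single out one eigenvalue
$\ell$ in the display, the factors not involving $\ell$ form the corresponding density
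for $Y$. The factors involving $\ell$ equal $\ell^{(p-n-1)/2}e^{-\ell/2}|\det(G-\ell)|$,
both for $n\ge p$ and for $n<p$. With $\vec x$ the eigenvector of $\ell$, the
likelihood ratio $\exp\tr(AX^{\T}X)$ becomes
$\exp(\ell\tr A+\tr((Y^{\T}Y-\ell)S))$. Hence, for $j\le\min(n,p)$ and $r\ge0$,
\begin{equation}\label{palm}
\E\cos^{2r}\theta_{jk}=\int_0^\infty\varphi(\ell)\,
\E\bigl[|\det(G-\ell)|\,\one_{\{n_+(G-\ell)=j-1\}}Z_r(Y^{\T}Y-\ell)\bigr]d\ell .
\end{equation}
Here $\varphi(\ell)$ is $\ell^{(p-n-1)/2}e^{\ell(\tr A-1/2)}$ times a constant that does
not depend on $j$ or $r$. For larger $j$ the integral vanishes.

\emph{Step 2: replacing the determinant.} Fix $\ell>0$. Append to $Y$ an independent
standard Gaussian block $Y_1$ with $2R$ columns. Put $\widetilde Y=[Y,Y_1]$ and
$\widetilde G=G+Y_1Y_1^{\T}$. For $y>0$ and $z=\ell+y\sqrt{-1}$, define
\begin{gather*}
Q=y(G-z)^{-1},\qquad\omega(y)=y+\tr Q,\qquad D(y)=|\det(G-z)|,\\
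\kappa(y)=\operatorname{Im}\omega(y)=\|Q\|_{\mathrm F}^2
=\sum_j\frac{y^2}{(g_j-\ell)^2+y^2}.
\end{gather*}
Define $\widetilde\omega,\widetilde D,\widetilde\kappa$ from $\widetilde G$ in the same
way. Our substitute for $|\det(G-\ell)|$ is
\[
h=\sum_{y\in2^{\mathbb Z}}\one_{\{L\le\widetilde\kappa(y)\le9L\}}\,h_y,\qquad
h_y=\frac{y^{2R}\widetilde D(y)}{|\widetilde\omega(y)|^{2R}},
\]
which depends only on the spectrum of $\widetilde G$. Let $s=s(\ell)$ be the unique
positive solution of
\begin{equation}\label{scale}
\sum_j\min\Bigl(1,\frac{s^2}{(g_j-\ell)^2}\Bigr)=20L .
\end{equation}
It exists because the nonzero $g_j$ are almost surely simple and $n-1>20L$. We claim
that almost surely
\begin{equation}\label{sandwich}
4^{-R}|\det(G-\ell)|\le\E[h\mid Y]\le2\cdot7^RD(s).
\end{equation}

By interlacing, the eigenvalue counting functions of $G$ and $\widetilde G$ differ by
at most $2R$. The function $g\mapsto y/(g-z)$ has total variation $\pi$, so
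$|\widetilde\omega-\omega|\le2\pi R\le L/4$. Hence only values of $y$ with
$L/2\le\kappa(y)\le10L$ contribute to $h$. For such $y$ we have
$1/2\le|\widetilde\omega/\omega|\le3/2$, and the matrix determinant lemma gives
\[
y^{2R}\widetilde D(y)=D(y)\,|\det(\omega\mathrm I_{2R}+F)|,\qquad
F=Y_1^{\T}QY_1-(\tr Q)\mathrm I_{2R}.
\]
For a real symmetric $Q'$ and a standard Gaussian vector $\zeta$, the Hanson--Wright
inequality \cite[Theorem 6.2.1]{versh} bounds the $2R$-th moment norm of
$\zeta^{\T}Q'\zeta-\tr Q'$ by an absolute multiple of
$\sqrt R\|Q'\|_{\mathrm F}+R\|Q'\|$. Apply this to the real and imaginary parts of $Q$,
with $\zeta=Y_1v$ and $v$ in a $\frac14$-net of the unit sphere of $\mathbb R^{2R}$ with
at most $9^{2R}$ points. Since $\|Q\|\le1$, we obtain
\[
\bigl(\E[\|F\|^{2R}\mid Y]\bigr)^{1/(2R)}\le C_1(\sqrt{R\kappa}+R)\le\kappa/4\le|\omega|/4
\]
once $C_0$ is large enough. The singular values of $\omega\mathrm I_{2R}+F$ lie within
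$\|F\|$ of $|\omega|$. By the inequalities of Jensen and Minkowski, the conditional
mean of $|\det(\omega\mathrm I_{2R}+F)|$ lies between $(3|\omega|/4)^{2R}$ and
$(5|\omega|/4)^{2R}$. Therefore
\[
4^{-R}D(y)\le\E[h_y\mid Y]\le7^RD(y).
\]
The function $\kappa$ increases from $0$ to $n-1$ and $\kappa(2y)\le4\kappa(y)$. So some
dyadic $y$ has $2L\le\kappa(y)\le8L$. Its term is always present in $h$, and
$D(y)\ge|\det(G-\ell)|$, which gives the lower bound in \eqref{sandwich}. If
$L/2\le\kappa(y)\le10L$, then the sum in \eqref{scale}, evaluated at $y$, is at most
$2\kappa(y)\le20L$, so $y\le s$. Also $d\log D/d\log y=\kappa\ge1$ on $[y,s]$, so
$D(y)\le(y/s)D(s)$. Summing over dyadic $y\le s$ gives the upper bound.

\emph{Step 3: applying Lemma \ref{padding}.} Given its spectrum,
$\widetilde B=\widetilde Y^{\T}\widetilde Y-\ell$ is a randomly rotated matrix. Its
leading block is $Y^{\T}Y-\ell$, and its spectrum determines $h$. Since
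$n_+(\widetilde B)=n_+(\widetilde G-\ell)$, the event
$\mathcal A=\{i-1\le n_+(\widetilde B)\le i-1+2R\}$ satisfies
\[
\{n_+(G-\ell)=i-1\}\subseteq\mathcal A\subseteq
\mathcal B_\ell:=\{|n_+(G-\ell)-i+1|\le2R\}.
\]
Put $\psi(\ell)=\varphi(\ell)Z_0(Y^{\T}Y-\ell)$. By \eqref{palm}, \eqref{sandwich} and
Lemma \ref{padding},
\begin{align}
\E\cos^{2R}\theta_{ik}
&\le4^R\int_0^\infty\varphi(\ell)\E[h\one_{\mathcal A}Z_R(Y^{\T}Y-\ell)]\,d\ell\nonumber\\
&\le(16R/d)^R\int_0^\infty\varphi(\ell)\E[h\one_{\mathcal A}Z_0(Y^{\T}Y-\ell)]\,d\ell\nonumber\\
&\le2(112R/d)^R\,\E\int_0^\infty\one_{\mathcal B_\ell}\,\psi(\ell)D(s(\ell))\,d\ell .
\label{almost}
\end{align}

\emph{Step 4: returning to the real axis.} Fix $Y$, and let $\ell$ be such that
$\mathcal B_\ell$ holds. At least $n-i-2R\ge p/(2\gamma)>20L$ of the $g_j$ lie in
$[0,\ell]$. So \eqref{scale} implies $s<\ell$ and $ps^2/\ell^2\le40\gamma L$. Since
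$Z_0(Y^{\T}Y-\ell)$ is log-convex in $\ell$, we have $(\log\psi)''(u)\ge-p/(2u^2)$. The
average of $\log\psi$ over $[\ell-s/2,\ell+s/2]$ is therefore at least
$\log\psi(\ell)-4\gamma L$. Next, for every real $g$,
\[
\frac1s\int_{-s/2}^{s/2}\log|g-u|\,du\ge\frac12\log(g^2+s^2)-C_2\min(1,s^2/g^2).
\]
Indeed, after scaling to $s=1$, the difference between the integral and
$\frac12\log(g^2+1)$ is continuous in $g$ and is $O(g^{-2})$ at infinity. Summing over
$g=g_j-\ell$ and applying Jensen's inequality, we find
\begin{equation}\label{jensen}
\psi(\ell)D(s)\le\frac{e^{C_3\gamma L}}s\int_{|u-\ell|\le s/2}\psi(u)|\det(G-u)|\,du .
\end{equation}
By \eqref{scale}, this window contains at most $20L$ of the $g_j$. Hence
$|n_+(G-u)-i+1|\le21L$ throughout it.

No term of \eqref{scale} decreases if $\ell$ is moved by $\delta$ and $s$ is increased
by $|\delta|$, so $s(\cdot)$ is $1$-Lipschitz. Thus $|u-\ell|\le s(\ell)/2$ implies
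$|u-\ell|\le s(u)$ and $s(\ell)\ge\frac23s(u)$. For fixed $u$, the integral of
$1/s(\ell)$ over such $\ell$ is therefore at most $3$. Integrating \eqref{jensen}
over $\ell$, we bound the expectation in \eqref{almost} by
\[
3e^{C_3\gamma L}\,\E\int_0^\infty\psi(u)|\det(G-u)|\,
\one_{\{|n_+(G-u)-i+1|\le21L\}}\,du\le3e^{C_3\gamma L}(42L+1).
\]
The last inequality is \eqref{palm} with $r=0$, by which each value of $n_+(G-u)$
contributes at most $1$. As $L=C_0R$, this proves \eqref{moments}.

\emph{Step 5: the tail bounds.} Markov's inequality and \eqref{moments} with
$R=\lfloor t/(eC_*)\rfloor$ bound the probability in \eqref{subg} by
$e^{-R}\le3e^{-t/(eC_*)}$. For \eqref{far}, note that $c_r^2\le(r+1)/(r+2)$. So by
\eqref{ratio}, the sequence $\sqrt{r+1}\,\E\cos^{2r}\theta_{ik}$ is nonincreasing for
$r\ge0$. Take $R=\lfloor|i-k|/(8C_*)\rfloor$ and $r=R+\lceil q^{-2}\rceil$. Then
$\E\cos^{2R}\theta_{ik}\le8^{-R}$, and $(1-q^2)^{-r}\le2^{R+3}$ because $q^2\le1/2$.
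Hence
\[
\Prob[\sin\theta_{ik}\le q]\le2^{R+3}\,q\sqrt{R+1}\;8^{-R}\le8q\,2^{-R}.
\]
Summing this geometric bound over the indices $k$ in \eqref{far} completes the proof.
\end{proof}

\end{document}
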